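# Unbiased Count Sketch: Exact Characterization and Optimal Seed Length of the Median Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based federated learning decodes a Count Sketch by taking medians, and its analysis treats the result as an unbiased estimate. We determine all hash families for which this is true. With at least three independent rows, the median is unbiased if and only if the signs of every set of colliding keys are fully independent, up to a common sign. A sketch of dimension $d$ and width $m$ therefore needs $d/m-1$ random bits per row, exponentially more than pairwise independent hashing uses. We match this bound up to an additive $\sqrt{d/m}+O(\log d)$. If relative bias $\epsilon$ is allowed, the optimal seed length is $\Theta(\log d+\min\{d/m,\log(1/\epsilon)\})$. We also derive consequences for `FedSKETCH` and `FedSKETCHGATE`.

## 1 Introduction

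Count Sketch [2] is attractive in federated learning because it is linear. Devices agree on hash functions and send small tables, and the server averages them. The hash functions are normally pairwise independent, so $O(\log d)$ shared bits describe a row.

Haddadpour, Karimi, Li and Li [1] build `FedSKETCH` and `FedSKETCHGATE` on the coordinatewise median decoder, called `PRIVIX`. They use pairwise independent hashing. Their convergence proofs rest on their Property 1, taken from [3], which states that `PRIVIX` is unbiased.

That statement is true for fully random signs, since the error of each row is then symmetric. Pairwise independence only gives errors of mean zero, and a median need not preserve a mean. One could hope to recover the property with more independence, a pseudorandom generator, or a specially designed family. We find out how far any such improvement can go.

Our contributions are the following.

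- We characterize the hash families that make the median unbiased, with no assumption on the family (Theorem 1). The same characterization holds for every trimmed mean.
- We prove that every pairwise independent family of size $N\le 2^{d/(4m)}$ has relative bias $\Omega(N^{-7})$, uniformly in the number of rows (Theorem 2).
- We determine the optimal seed length for exact unbiasedness, for bias $\epsilon$, and for sparse inputs (Theorem 3).
- We show that `FedSKETCH` is consistent for mean estimation exactly when the family meets our condition (Theorem 4). For `FedSKETCHGATE`, even these families leave an error floor (Theorem 5).

The main step is a rigidity result (Lemma 2): a distribution on $\{-1,0,1\}^n$ whose sample median has mean zero in every direction is centrally symmetric.

## 2 Related Work

**Sketching in distributed learning:** Count Sketch compresses gradients in [1, 3, 4, 5]. The compressor `HEAPRIX` of [1] applies `PRIVIX` to the residual of a biased compressor, following Horváth and Richtárik [6].

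**Analysis and derandomization of the median:** Minton and Price [7] use the symmetry of fully random signs to sharpen the concentration of the median. Jayaram and Woodruff [8], and Kacham, Pagh, Thorup and Woodruff [9], obtain such concentration from polylogarithmic seeds. Larsen, Pagh and Tětek [10] bound the moments of the median under pairwise independence, and they point out that a median of unbiased estimators need not be unbiased. These works are the closest to ours. We know of no earlier characterization of unbiasedness, and of no seed lower bound for it beyond the $\log_2 d$ that pairwise independence already costs.

**Lower bounds for hashing:** Results such as those of Pătraşcu and Thorup [11] construct one bad family with a given degree of independence. Our lower bounds apply to every family of a given size.

**Recovering distributions from order statistics:** Expected order statistics [12] and expected convex hulls [13] determine a distribution when all sample sizes are available. Population medians of projections characterize angular symmetry [14]. Lemma 2 uses one statistic at one sample size.

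Section 3 sets up the problem, and Section 4 states the results on Count Sketch. Section 5 treats the two algorithms, and Section 6 gives an example. Proofs are in the Appendix.

**Notation:** We write $[d]=\{1,\dots,d\}$ and $\lambda=d/m$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants. A distribution is *symmetric* if it is invariant under $v\mapsto -v$.

## 3 Problem Setting

A *hash family* $\mathcal F$ is any distribution over pairs $h:[d]\to[m]$, $s:[d]\to\{\pm1\}$. A *bucket* is a fiber of $h$. If $\mathcal F$ is uniform on a list of $N$ pairs, with repetitions allowed, it has *size* $N$ and *seed length* $\log_2N$. We call $\mathcal F$ *pairwise independent* if $h$ and $s$ are independent of each other and each is uniform on every pair of keys.

The sketch draws $t\ge3$ independent rows $(h_a,s_a)$ from $\mathcal F$. Row $a$ estimates $x_i$ by
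$$Y_{a,i}(x)=s_a(i)\sum_{j:\,h_a(j)=h_a(i)}s_a(j)\,x_j .$$

**Definition 1 (Decoder).** Fix an integer $1\le\kappa\le(t-1)/2$. Let $\mathcal C(x)_i$ be the average of $Y_{1,i},\dots,Y_{t,i}$ after the $\kappa$ largest and $\kappa$ smallest values are discarded. The choice $\kappa=\lfloor (t-1)/2\rfloor$ is the median decoder `PRIVIX`.

**Definition 2 (Relative bias).** We set
$$\mathrm{bias}(\mathcal F)=\sup_{x\ne0}\frac{\|\mathbb E\,\mathcal C(x)-x\|_2}{\|x\|_2},$$
and call $\mathcal F$ *unbiased* if this is zero.

## 4 Count Sketch as an Unbiased Compressor

### 4.1 Exact Unbiasedness

**Theorem 1 (Characterization).** *Let $\mathcal F$ be any hash family and let $1\le q\le d$. The following are equivalent.*

1. *$\mathbb E\,\mathcal C(x)=x$ for every $x$ with at most $q$ nonzero entries.*
2. *For every set $A$ of at most $q+1$ keys on which $h$ is constant with positive probability, $s|_A$ is, conditionally on that event, uniform on $\{\pm1\}^A$ modulo a common sign.*

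**Corollary 1.** *An unbiased family has at least $2^{\lambda-1}$ members in its support and Shannon entropy at least $\lambda-1$ bits. The support bound already follows from unbiasedness on vectors with fewer than $\lambda$ nonzero entries.*

**Remark 1.** The counters and seed of one row together take at least $m+d/m-1\ge2\sqrt d-1$ bits. So no choice of width and hash family gives an unbiased sketch of polylogarithmic size.

**Remark 2.** Under fully random, polynomial or tabulation hashing, $h$ is constant with positive probability. If $s$ is independent of such an $h$, then Theorem 1 with $A=[d]$ forces $d-1$ fully random sign bits.

**Remark 3.** Consider `HEAPRIX` with an ideal first stage that removes exactly the $m$ largest coordinates. Every vector with at least $m$ zeros is then a residual. Since $\lceil\lambda\rceil-1\le d-m$ for $m\le d$, the support bound applies to it too.

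### 4.2 Approximate Unbiasedness

On very sparse inputs, the bias of the median decays exponentially in $t$. The worst-case bias does not.

**Theorem 2.** *Let $\mathcal C$ be the median of an odd number $t\ge3$ of rows, with $mt\le d$. Every pairwise independent family of size $N\le2^{\lambda/4}$ satisfies*
$$\mathrm{bias}(\mathcal F)\ \ge\ c\,d^{-2}N^{-5}\ \ge\ c\,N^{-7}.$$

### 4.3 Optimal Seed Length

**Theorem 3.** *Let $d$ and $m\ge2$ be powers of two. Let $\mathcal C$ be the median of an odd number $t\ge3$ of rows, with $mt\le d$. The least seed length $b$ of a pairwise independent family with each guarantee below is as follows.*

- ***Unbiased:*** $\ \lambda-1\le b\le\lambda+\sqrt\lambda+O(\log d)$.
- ***Bias at most $\epsilon\in(0,1]$:*** $\ b=\Theta\big(\log d+\min\{\lambda,\log(1/\epsilon)\}\big)$.
- ***Unbiased on $q$-sparse inputs, $1\le q\le\lambda$:*** $\ b=\Theta\big(\log d+q\log(e\lambda/q)\big)$.

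**Table 1.** Seed length per row.

| Reference | Decoder | Guarantee | Bits |
|---|---|---|---|
| [2] | mean | unbiased | $O(\log d)$ |
| [2] | median | small error with high probability | $O(\log d)$ |
| Fully random signs | median | unbiased | $d+O(\log d)$ |
| **Theorem 3** | median | unbiased | $\Theta(d/m+\log d)$ |
| **Theorem 3** | median | bias at most $\epsilon$ | $\Theta(\log d+\min\{d/m,\log\frac1\epsilon\})$ |

## 5 Convergence in Homogeneous and Heterogeneous Settings

In round $r$ of the algorithms of [1], device $j$ starts at $x^{(r)}$ and takes $\tau$ local steps of size $\eta\in(0,1]$. Let $\Delta_j^{(r)}$ be its starting point minus its final point, and let $\bar\Delta^{(r)}$ be the average over the $k$ participating devices. The devices share hash functions that are drawn afresh each round, which defines a compressor $\mathcal C_r$. We put $\theta=1-(1-\eta)^\tau$.

### 5.1 Homogeneous Setting

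`FedSKETCH` updates $x^{(r+1)}=x^{(r)}-\gamma_r\,\mathcal C_r(\bar\Delta^{(r)})$. In *mean estimation*, every device has loss $\frac12\|x-\xi\|^2$, and each local step draws a fresh $\xi$ from one finitely supported distribution. The minimizer is $x^*=\mathbb E\xi$.

**Theorem 4.** *Fix $k,\tau,\eta$ and a pairwise independent family.*

- ***Unbiased family:*** *With $\gamma_r=1/(\theta(r+1))$, we have $\mathbb E\|x^{(r)}-x^*\|^2=O(1/r)$ on every mean estimation problem.*
- ***Any other family:*** *There is a mean estimation problem on which $\mathbb E\|x^{(r)}-x^*\|^2\not\to0$, for every starting point and all deterministic $\gamma_r\ge0$ with $\sum_r\gamma_r=\infty$.*

Thus consistency at a fixed amount of local work needs $d/m-1$ bits per row. This regime differs from Theorem 2 of [1], where $\tau$ grows as the target error shrinks.

### 5.2 Heterogeneous Setting

`FedSKETCHGATE` uses the same global update with a constant $\gamma$. Device $j$ also subtracts a correction from each gradient, with $\mathbf c_j^{(0)}=0$ and
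$$\mathbf c_j^{(r+1)}=\mathbf c_j^{(r)}-\tfrac1\tau\big(\mathcal C_r(\bar\Delta^{(r)})-\mathcal C_r(\Delta_j^{(r)})\big).$$
Its analysis in [1] treats the compressor as both unbiased and linear. By Theorem 1, the first property rules out the second.

**Theorem 5.** *Let $d>2m$, let $\mathcal C$ be the median of an odd number $t\ge3$ of rows, and let $\mathcal F$ be unbiased. There are a constant $c_0=c_0(\mathcal F,t)>0$ and vectors $a_1+a_2+a_3=0$ with the following property. For $\zeta>0$, run `FedSKETCHGATE` with exact gradients on $f_j(x)=\frac12\|x-\zeta a_j\|^2$, starting at the minimizer $0$ of their average $f$. Then for all $R\ge2$,*
$$\mathbb E f(x^{(R)})-f(0)\ \ge\ c_0\Big(\frac{\theta\zeta}{\tau}\Big)^2\big(1-(1-\gamma\theta)^{R-1}\big)^2 .$$

So even with fully random hashing, the expected error has no bound in terms of smoothness, gradient noise and initial gap alone.

## 6 Numerical Example

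The following computation is exact. Take $d=4$, $m=2$, $t=3$, and identify the keys with $\mathbb F_2^2$. Let $h$ and $\phi$ be independent uniformly random affine maps to $\mathbb F_2$, and let $s=(-1)^\phi$. This is the standard pairwise independent family.

For $x=\mathbf 1$, a row estimate equals $4$, $2$ or $0$ with probabilities $\frac1{16}$, $\frac6{16}$ and $\frac9{16}$. With $\Phi(u)=3u^2-2u^3$,
$$\mathbb E\,\mathcal C(x)_i=2\Phi(\tfrac7{16})+2\Phi(\tfrac1{16})=\tfrac{107}{128}\ne1 .$$
Theorem 1 identifies the cause: all four keys can collide, and their signs always multiply to $+1$.

The experiments in [1] have $d=60{,}000$ and widths $40$ and $100$. At these sizes, Corollary 1 requires at least $1499$ and $599$ bits per row, respectively.

## 7 Conclusion

The median Count Sketch is unbiased exactly when the signs inside buckets are fully independent up to a common sign, and this costs about $d/m$ bits per row. Allowing bias $\epsilon$ replaces $d/m$ by order $\log(1/\epsilon)$, and no pairwise independent family does better.

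Our lower bounds concern independent, identically distributed rows and trimmed-mean decoders. Decoding the residual in the construction of [6] with the plain mean avoids them. We do not know whether dependent rows can combine a short seed, an unbiased median and an exponentially small failure probability.

## References

[1] F. Haddadpour, B. Karimi, P. Li, X. Li. FedSKETCH: Communication-efficient and private federated learning via sketching. arXiv:2008.04975, 2020.

[2] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 2004.

[3] T. Li, Z. Liu, V. Sekar, V. Smith. Privacy for free: Communication-efficient learning with differential privacy using sketches. arXiv:1911.00972, 2019.

[4] N. Ivkin et al. Communication-efficient distributed SGD with sketching. *NeurIPS*, 2019.

[5] D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. *ICML*, 2020.

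[6] S. Horváth, P. Richtárik. A better alternative to error feedback for communication-efficient distributed learning. *ICLR*, 2021.

[7] G. T. Minton, E. Price. Improved concentration bounds for Count-Sketch. *SODA*, 2014.

[8] R. Jayaram, D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.

[9] P. Kacham, R. Pagh, M. Thorup, D. P. Woodruff. Pseudorandom hashing for space-bounded computation with applications in streaming. *FOCS*, 2023.

[10] K. G. Larsen, R. Pagh, J. Tětek. CountSketches, feature hashing and the median of three. *ICML*, 2021.

[11] M. Pătraşcu, M. Thorup. On the $k$-independence required by linear probing and minwise independence. *ICALP*, 2010.

[12] W. Hoeffding. On the distribution of the expected values of the order statistics. *Ann. Math. Statist.*, 1953.

[13] R. A. Vitale. Expected convex hulls, order statistics, and Banach space probabilities. *Acta Appl. Math.*, 1987.

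[14] P. J. Rousseeuw, A. Struyf. Characterizing angular symmetry and regression symmetry. *J. Statist. Plann. Inference*, 2004.

[15] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.*, 1947.

[16] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

# Appendix

**Notation.** Let $Q_n=\{-1,0,1\}^n$. For a distribution $\mu$ on $Q_n$, let $M_\mu(x)$ be the expected trimmed mean of $t$ independent copies of $\langle v,x\rangle$, where $v\sim\mu$. We call $\langle v,x\rangle$ the *value* of $v$.

For a key $i$, let $\mu_i$ be the law of the vector
$$v_j=s(i)s(j)\,\mathbb 1[h(j)=h(i)],\qquad j\ne i .$$
A row estimate equals $x_i+\langle v,x_{-i}\rangle$, where $x_{-i}$ omits coordinate $i$. Hence
$$\mathbb E\,\mathcal C(x)_i-x_i=M_{\mu_i}(x_{-i}).\tag{1}$$

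Define
$$\Phi(u)=\frac1{t-2\kappa}\sum_{j=\kappa+1}^{t-\kappa}\Pr[\mathrm{Bin}(t,u)\ge j],\qquad \Phi[\alpha,\beta]=\Phi(\beta)-\Phi(\alpha).$$
The $j$th largest sample exceeds $y$ exactly when at least $j$ samples do. Therefore
$$M_\mu(x)=\int_{\mathbb R}\Big(\Phi\big(\mu\{v:\langle v,x\rangle>y\}\big)-\mathbb 1[y<0]\Big)\,dy.\tag{2}$$
Equivalently, list the points by decreasing value, breaking ties arbitrarily. Give them consecutive *rank intervals* $I_v\subseteq[0,1]$ of lengths $\mu(v)$. Then $M_\mu(x)=\sum_v\langle v,x\rangle\,\Phi[I_v]$.

**Fact 1.** *We have $\Phi(1-u)=1-\Phi(u)$, and $0<\Phi'\le t$ on $(0,1)$, and $\Phi''>0$ on $(0,\frac12)$. Consequently, among intervals $I\subseteq[0,1]$ of a given positive length, $\Phi[I]$ strictly increases as the midpoint approaches $\frac12$.*

Indeed, $\Phi'(u)=\frac t{t-2\kappa}\Pr[\kappa\le \mathrm{Bin}(t-1,u)\le t-1-\kappa]$. Its derivative is a positive multiple of $(u(1-u))^{\kappa-1}\big((1-u)^{t-2\kappa}-u^{t-2\kappa}\big)$.

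## A Results for Distributions on the Ternary Cube

The function $M_\mu$ is piecewise linear, and we first compute its changes of slope. For $z\neq0$, a *$z$-line* is a line parallel to $z$. It is *rich* if it contains at least two support points. Put
$$K(\alpha;a,b)=\Phi(\alpha+a+b)-\Phi(\alpha+a)-\Phi(\alpha+b)+\Phi(\alpha)=\int_0^a\!\!\int_0^b\Phi''(\alpha+u+w)\,dw\,du .$$

**Lemma 1.** *Let $x\perp z$ take distinct values on the $z$-lines that meet the support of $\mu$. Let $\varepsilon>0$ be such that these values are more than $2\varepsilon\|z\|_1$ apart. Then*
$$2M_\mu(x)-M_\mu(x+\varepsilon z)-M_\mu(x-\varepsilon z)=\varepsilon\sum_{\{v,v'\}}|\langle v-v',z\rangle|\;K(\alpha;a,b).$$
*The sum runs over pairs of consecutive support points on a $z$-line. Here $\alpha$ is the mass of the points with larger value than that line, and $a,b$ are the masses of the line on the two sides of the gap between $v$ and $v'$.*

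*Proof.* The perturbations $\pm\varepsilon z$ preserve the order of the lines and order each line in opposite ways. Let $I_v^\pm$ be the resulting rank intervals. Both are valid for $x$, so
$$M_\mu(x\pm\varepsilon z)-M_\mu(x)=\pm\varepsilon\sum_v\langle v,z\rangle\,\Phi[I_v^\pm].$$
Add these two identities and sum by parts along each line. At a gap, let $a$ be the mass on the side where $\langle\cdot,z\rangle$ is larger. That side occupies $[\alpha,\alpha+a]$ in the first order and $[\alpha+b,\alpha+a+b]$ in the second. The gap therefore contributes $-\varepsilon|\langle v-v',z\rangle|K(\alpha;a,b)$. ∎

### A.1 Main result for exact unbiasedness

**Lemma 2 (Rigidity).** *If $\mu$ is a distribution on $Q_n$ and $M_\mu\equiv0$, then $\mu$ is symmetric.*

The alphabet matters. On $\{-1,2\}$, the law with $\Phi(\mu(2))=\frac13$ has $M_\mu\equiv0$.

*Proof.* Let $\mu'(v)=\mu(-v)$ and $\nu=\mu-\mu'$. We use induction on $n$. For $n=1$, we have $M_\mu(1)=\Phi(\mu(1))-\Phi(\mu(-1))$, and $\Phi$ is strictly increasing.

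Let $n\ge2$. Marginals inherit the hypothesis, so all proper marginals are symmetric. Thus
$$\nu(E)=0\quad\text{whenever membership in $E$ does not depend on some coordinate.}\tag{3}$$
The hypothesis is also preserved when coordinates are permuted or negated.

**Step 1: $\nu$ vanishes at points with exactly one zero.** Take
$$z=(1,2,\dots,2),\qquad x=\sum_{l=2}^n7^{-l}(2e_1-e_l).$$
Then $x\perp z$. The values of $x$ order $Q_n$ lexicographically by the digits $(2v_1-v_l)_{l=2}^n$, so ties occur only within $z$-lines. The only pairs of points of $Q_n$ on a common $z$-line are
$$P=\{(1,\mathbf 1),(0,-\mathbf 1)\}\qquad\text{and}\qquad -P .$$
All digits on $P$ equal $1$, so its value is positive. Let $H$ be the set of points with larger value than $P$, and put
$$a=\mu(1,\mathbf 1),\quad b=\mu(0,-\mathbf 1),\quad a'=\mu(-1,-\mathbf 1),\quad b'=\mu(0,\mathbf 1).$$

Membership in $H\cup\{(1,\mathbf 1)\}$ does not depend on $v_n$. If the first $n-2$ digits are not all $1$, they decide membership. Otherwise membership is equivalent to $v_1=1$. By (3) we may therefore define
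$$\beta=\mu(H)+a=\mu'(H)+a' .$$
Since $H\cup P$ is disjoint from its negative,
$$2\beta+b+b'\le1.\tag{4}$$

The mass above $P$ is $\beta-a$, and the mass above $-P$ is $1-\beta-b'$. Lemma 1 gives $K(\beta-a;a,b)+K(1-\beta-b';a',b')=0$. Using $\Phi(1-u)=1-\Phi(u)$, this becomes
$$F(a,b)=F(a',b'),\qquad F(a,b):=\Phi(\beta+b)-\Phi(\beta)-\Phi(\beta-a+b)+\Phi(\beta-a).\tag{5}$$

Suppose that $a<a'$ and $b<b'$. We have
$$F(a',b)-F(a,b)=\Phi[\beta-a'+b,\ \beta-a+b]-\Phi[\beta-a',\ \beta-a],$$
$$F(a',b')-F(a',b)=\Phi[\beta+b,\ \beta+b']-\Phi[\beta-a'+b,\ \beta-a'+b'].$$
In each line, the first interval has midpoint at most $\frac12$ by (4). It is the second interval shifted right, by $b\ge0$ in the first line and by $a'>0$ in the second. By Fact 1, the first difference is nonnegative and the second is positive. This contradicts (5).

Hence $\nu(0,\mathbf 1)>0$ implies $\nu(1,\mathbf 1)\ge0$. Negating the first coordinate shows that it also implies $\nu(-1,\mathbf 1)\ge0$. These three numbers sum to zero by (3), so $\nu(0,\mathbf 1)\le0$. The same argument applies at every point with exactly one zero. Since $\nu$ is odd, it vanishes at all such points.

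**Step 2: $\nu$ is a multiple of parity.** By Step 1 and (3), $\nu$ changes sign when one coordinate of a point of $\{\pm1\}^n$ is flipped. So $\nu=\omega\chi$ on $\{\pm1\}^n$ for some real $\omega$, where $\chi(v)=\prod_jv_j$. Both $\nu$ and $\omega\chi$ sum to zero along every axis-parallel line. Induction on the number of zeros gives $\nu=\omega\chi$ on all of $Q_n$.

Suppose $\omega\ne0$. Since $\nu$ is odd, $n$ is odd, and so $n\ge3$. Exchanging $\mu$ and $\mu'$ if necessary, assume $\omega>0$.

**Step 3: parity is impossible.** Let $\bar\mu$ be the common marginal of $\mu$ and $\mu'$ on the first $n-1$ coordinates. Let $y\in\mathbb R^{n-1}$ take distinct values on $Q_{n-1}$. Write $\alpha_u$ for the $\bar\mu$-mass of the points with larger value than $u$.

Evaluate $M_\mu-M_{\mu'}=0$ at $(y,\varepsilon)$, for small $\varepsilon>0$, using (2). By (3), the integrands differ only within $\varepsilon$ of a value $\langle u,y\rangle$. Dividing by $\varepsilon$ gives
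$$\sum_{u\in Q_{n-1}}G_u(\alpha_u)=0,\tag{6}$$
where
$$G_u(\alpha)=\sum_{J\in\{\{1\},\{0,1\}\}}\Big(\Phi\big(\alpha+\mu(\{u\}\times J)\big)-\Phi\big(\alpha+\mu'(\{u\}\times J)\big)\Big).$$

In each term, the two arguments lie in $[\alpha,\alpha+\bar\mu(u)]$ and differ by $\omega\chi(u)$. So $G_u\equiv0$ unless $u$ is a sign vector, and every sign vector has $\bar\mu(u)\ge\omega$. For a sign vector, Fact 1 shows that $\chi(u)G_u$ is strictly increasing while $[\alpha,\alpha+\bar\mu(u)]\subseteq[0,\frac12]$. It is strictly decreasing while this interval lies in $[\frac12,1]$.

Now let $z=(0,\mathbf 1)\in\mathbb R^{n-1}$. Choose $y_0\perp z$ close to $e_1$, with distinct values on the $z$-lines that meet $Q_{n-1}$. We compare (6) at $y=y_0+\delta z$ and at $y=y_0-\delta z$, for small $\delta>0$.

The only sign vectors that share a $z$-line with another point of $Q_{n-1}$ are $(\sigma,\pm\mathbf 1)$, with $\sigma=\pm1$. So only these four terms can change. On passing from the first order to the second:

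- $\alpha_{(\sigma,\mathbf 1)}$ strictly increases and $\alpha_{(\sigma,-\mathbf 1)}$ strictly decreases.
- The rank intervals stay in $[0,\frac12]$ for $\sigma=1$ and in $[\frac12,1]$ for $\sigma=-1$, because $\bar\mu$ is symmetric.

Moreover $\chi(\sigma,\pm\mathbf 1)=\pm\sigma$, because $n-2$ is odd. It follows that all four terms strictly increase. So (6) cannot hold for both orders, and $\omega=0$. ∎

### A.2 Main result for approximate unbiasedness

For a quantitative bound, we need a direction in which the terms of Lemma 1 cannot cancel. Call $V\subseteq Q_n$ *closed* if, for every set $A$ of coordinates, the sign vectors in the projection $V|_A$ are closed under negation.

**Lemma 3.** *Suppose that $V$ is not closed, but its one-coordinate projections are symmetric. Then there are a nonzero $z\in V-V$ and a vector $x_0\perp z$, of the form $\pm e_j$ or $\pm2e_j\pm e_l$, such that $x_0$ has value $1$ on every $z$-line containing two points of $V$.*

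*Proof.* Take a minimal set $A$ that violates closedness. Then $|A|\ge2$. Put $W=V|_A$, and negate coordinates so that $\mathbf 1\in W$ and $-\mathbf 1\notin W$.

It suffices to find $z$ and $x_0$ for $W$. We can then lift $z$ to any difference of points of $V$, and rich lines for the lift project to rich lines for $z$.

*Case 1: $W$ contains a nonzero point with all entries in $\{0,-1\}$.* Let $w$ be a coordinatewise minimal such point, and let $z=\mathbf 1-w$. Some entry $z_j$ equals $1$ and some entry $z_l$ equals $2$. Hence two points of $W$ on a $z$-line have the form $v,\,v-z$. Then $v-z\le w$, so $v-z=w$ by minimality, and $v=\mathbf 1$. Take $x_0=2e_j-e_l$.

In the remaining cases, $W$ has no such point. By minimality of $A$, it contains a point $(\sigma,-\mathbf 1)$, and now necessarily $\sigma=1$.

*Case 2: $(0,\mathbf 1)\in W$.* Take $z=(1,-\mathbf 1)-(0,\mathbf 1)$. The only other pair of the cube on a $z$-line contains $(0,-\mathbf 1)$, which is not in $W$. Take $x_0=2e_1+e_2$.

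*Case 3: $(0,\mathbf 1)\notin W$.* Take $z=(1,\mathbf 1)-(1,-\mathbf 1)$ and $x_0=e_1$. Of two points of $W$ on a $z$-line, the lower one has no positive entry after its first. If its first entry were not $1$, it would have to be $0$, and the other point would be $(0,\mathbf 1)$. This is excluded. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorem 1 and Corollary 1

By Fourier expansion on $\{\pm1\}^A$, condition 2 says that
$$\mathbb E\Big[\mathbb 1[h\text{ is constant on }A]\prod_{j\in T}s(j)\Big]=0\tag{7}$$
whenever $|A|\le q+1$ and $T\subseteq A$ is nonempty and of even size. For any $i\in T$, the random variable in (7) equals
$$\prod_{j\in T\setminus\{i\}}v_j\prod_{j\in A\setminus T}v_j^2,\qquad v\sim\mu_i .$$
These monomials span the odd functions of at most $q$ ternary coordinates. So condition 2 holds exactly when every marginal of every $\mu_i$ on at most $q$ coordinates is symmetric.

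This symmetry implies condition 1 by (1), since the trimmed mean is an odd function. Conversely, condition 1 implies this symmetry by (1) and Lemma 2. This proves Theorem 1.

For the corollary, some bucket contains a set $A$ of $\lceil\lambda\rceil$ keys. Theorem 1 with $q=|A|-1$ shows that $2^{|A|-1}$ sign patterns occur on $A$. The case $|A|=1$ is trivial.

For the entropy bound, apply inclusion–exclusion to (7) over the supersets of a set $B$. It shows that, given that $B$ is a bucket, its signs are uniform modulo a common sign. So the entropy is at least $\mathbb E|B(i)|-1$, where $B(i)$ is the bucket of key $i$. By Cauchy–Schwarz, the average of $|B(i)|$ over $i$ is at least $\lambda$. ∎

### B.2 Proof of Theorem 2

The $d$ random variables $s(i)$ are orthogonal, so $N\ge d$. We may assume that $\lambda$ exceeds a large absolute constant. Otherwise $N,d,m,t$ are bounded, which leaves finitely many instances. Each has positive bias by Corollary 1, since $\lambda\ge t\ge3$.

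**Choosing a key.** Call a key $i$ closed if the support of $\mu_i$ is closed. Suppose a set $A$ of closed keys lies in one bucket of some member of the family. Consider the sign patterns on $A$, modulo a common sign, of the members that are constant on $A$. Closedness of $i$ implies that this set of patterns is invariant under flipping $s(i)$. Hence $N\ge2^{|A|-1}$. Summing over the buckets of one member, there are at most $m(1+\lambda/4)<d/2$ closed keys.

Put $\rho=2/\sqrt\lambda$. For every $h$, at most $m\sqrt\lambda$ keys lie in buckets of size at most $\sqrt\lambda$. By Markov's inequality, at least $d/2$ keys satisfy $\Pr[|B(i)|\le\sqrt\lambda]\le\rho$. Fix such a key that is not closed, and write $\mu=\mu_i$.

Every atom $w$ of $\mu$ has mass at most $\rho$. If $\|w\|_2^2\le\sqrt\lambda-1$, this follows from the choice of $i$. Otherwise it follows from
$$\mu(w)\|w\|_2^4\le\mathbb E\langle v,w\rangle^2=\|w\|_2^2/m .$$

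For distinct $i,j,l$, the pair $(s(i)s(j),s(i)s(l))$ is uniform and independent of $h$. So the two-coordinate marginals of $\mu$ are symmetric. Lemma 3 now supplies $z$ and $x_0$, and $\langle v,x_0\rangle$ has a symmetric law.

**Separating the lines.** Fix $j$ with $z_j\ne0$. Draw $y$ uniformly from $[N^2]^{d-1}$ and set $g=z_jy-\langle y,z\rangle e_j$, so that $g\perp z$. If $w$ is not parallel to $z$, then $\langle g,w\rangle=\langle y,z_jw-w_jz\rangle$ vanishes with probability at most $N^{-2}$.

There are fewer than $N^2$ pairs of support points. So some integer vector $g\perp z$, with $\|g\|_1\le4dN^2$, takes distinct values on the $z$-lines that meet the support.

**Moving a rich line to the middle.** For real $u$, let $x_u=120g+ux_0$. Let $\beta(u)$ be the mass of the points whose value is at least that of the lowest rich line. Rich lines have $x_0$-value $1$, and $\langle v,x_0\rangle$ is symmetric. Hence $\beta(u)\le\frac12$ for large positive $u$, and $\beta(u)>\frac12$ for large negative $u$.

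The function $\beta$ changes only when two lines tie. The $x_0$-values lie in $\{-3,\dots,3\}$, and lines with equal $x_0$-values never tie. This has two consequences.

- Ties occur only at even integers $u$ with $|u|\le240\|g\|_1$.
- A level set of $x_u$ contains at most $7$ lines that meet the support, and hence at most $21$ support points. Across a tie, only points on the level of the lowest rich line can enter or leave the set defining $\beta$. So $\beta$ jumps by at most $21\rho$.

There is therefore an odd integer $u$ with $|u|\le240\|g\|_1+1$ and
$$\tfrac12-21\rho\le\beta(u)\le\tfrac12 .$$
Put $x=x_u$. Then $\|x\|_2\le CdN^2$, and distinct lines that meet the support differ in value by at least $1$.

**Bounding the change of slope.** Apply Lemma 1 with $\varepsilon=1/(5d)$. Every rich line has its rank interval in $[0,\frac12]$, so every term is nonnegative. The lowest rich line has its rank interval in $[\frac12-24\rho,\frac12]$.

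For the median,
$$\Phi''(\tfrac12-w)=4(t-1)\,\Phi'(\tfrac12)\,w\,(1-4w^2)^{(t-3)/2}.$$
This is at least $cw$ for $0\le w\le24\rho$, because $\Phi'(\frac12)\ge1$, $t\le\lambda$, and $\lambda$ is large. At a gap of the lowest rich line we have $a,b\ge1/N$, and so
$$K(\alpha;a,b)\ge c\,ab(a+b)/2\ge cN^{-3}.$$
The coefficient $|\langle v-v',z\rangle|$ of this term is a positive integer.

It follows that $|M_\mu|\ge c/(dN^3)$ at one of $x$, $x+\varepsilon z$ and $x-\varepsilon z$. Each has norm at most $CdN^2$, so (1) completes the proof. ∎

### B.3 Proof of Theorem 3

**Lower bounds.** The first is Corollary 1. The second follows from Theorem 2 and $N\ge d$.

For the third we use Rao's orthogonality argument [15]. Fix a key $i$ in a set $B$ of $\lambda$ keys that can share a bucket. The random variables $\prod_{j\in T}v_j$, for $v\sim\mu_i$, $T\subseteq B\setminus\{i\}$ and $|T|\le q/2$, are nonzero. They are orthogonal by (7). For $q\ge2$, this gives
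$$N\ge\sum_{j\le q/2}\binom{\lambda-1}{j}\ge\binom{\lambda}{\lfloor q/2\rfloor}\ge(2\lambda/q)^{q/3}.$$
Together with $N\ge d$, this proves the bound for all $q\ge1$.

**Pairwise independent buckets with small loads.** Let $D=\lceil\sqrt\lambda\rceil$. Fix two partitions of $\mathbb F_d$ into $m$ blocks labeled by $\mathbb F_m$. In the first, all blocks have size $\lambda$. In the second, half have size $\lambda+D$ and half have size $\lambda-D$.

Choose the second partition with probability $\pi=\lambda(m-1)/(mD^2)$, and the first otherwise. To compute $h$, apply a random affine permutation of $\mathbb F_d$, read off the block label, and apply a random affine permutation of $\mathbb F_m$. Two keys collide with probability
$$\frac{m(\lambda^2-\lambda+\pi D^2)}{d(d-1)}=\frac1m .$$
Since the affine group of $\mathbb F_m$ is 2-transitive, $h$ is pairwise independent. It is uniform on a list of $d(d-1)\cdot m(m-1)\cdot mD^2\le4d^5$ functions, and every bucket has at most $\lambda+D$ keys.

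**Signs for exact unbiasedness.** Let $s(i)=(-1)^{\langle u,g_i\rangle}$, with $u$ uniform in $\mathbb F_2^{n}$ and fixed labels $g_i\in\mathbb F_2^n$. We require a nonzero label sum on every set of one or two keys, and on every nonempty set of at most $q+1$ keys inside a possible bucket. The number of these sets is at most
$$d^2+4d^6\sum_{j\le q+1}\binom{\lambda+D}{j}.$$
Random labels fail on a given set with probability $2^{-n}$. So suitable labels exist once $2^n$ exceeds this count.

The resulting family is pairwise independent and satisfies condition 2 of Theorem 1. Taking $q=d$ gives the first upper bound, and taking $q\le\lambda$ gives the third.

**Signs for bias $\epsilon$.** As in [8], it is enough to fool halfspaces. We use the Vapnik–Chervonenkis theorem [16] in the following form. For any distribution on $\mathbb R^n$, a sample of size $\mathrm{poly}(n,1/\delta,\log(1/\delta'))$ estimates the probabilities of all halfspaces within $\delta$, with probability at least $1-\delta'$.

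By a union bound over $i$, there is a list of $\mathrm{poly}(d/\delta)$ sign vectors $s'$ with the following property. For every $i$, the vector $(s'(i)s'(j))_{j\ne i}$ gives each halfspace its uniform probability within $\delta$.

Let $s=s's''$, where $s''$ is drawn independently from the $2d$ affine sign functions. Then $s$ is pairwise independent. Given $h$ and $s''$, the event $\langle v,x_{-i}\rangle>y$ is a halfspace in the vector above. Compare (2) with the case of fully random signs, which is unbiased. Since $\Phi'\le t$, each coordinate has bias at most $2t\delta\|x\|_1$.

Thus $\mathrm{bias}(\mathcal F)\le2td\delta$. Choosing $\delta=\epsilon/(2td)$ gives seed length $O(\log(d/\epsilon))$. The better of this family and the unbiased one gives the second upper bound. ∎

### B.4 Proof of Theorem 4

Translate so that $x^*=0$. Unrolling the local steps gives $\bar\Delta^{(r)}=\theta(x^{(r)}-Z_r)$, where $Z_r$ is a fixed convex combination of $k\tau$ fresh samples. The map $\mathcal C$ is Lipschitz, uniformly in the hash functions, and $\mathcal C(ax)=a\,\mathcal C(x)$ for all real $a$.

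Suppose the family is unbiased, and write $E_r=\mathbb E\|x^{(r)}\|^2$. For some finite $\Lambda$,
$$E_{r+1}\le\Big(1-\frac2{r+1}\Big)E_r+\frac{\Lambda(E_r+1)}{(r+1)^2}.$$
Once $r\ge2\Lambda$, the coefficient of $E_r$ is at most $1-\frac3{2(r+1)}$. Induction gives $E_r=O(1/r)$.

Otherwise, let $G=\mathbb E\,\mathcal C$ and choose $y$ with $G(y)\ne y$. Theorem 1 with $q=1$ gives $G(e_j)=e_j$. Let $\xi$ equal each of $y,-y_1e_1,\dots,-y_de_d$ with probability $\pi$, and $0$ otherwise. Then $\mathbb E\xi=0$.

Two samples in a round are both nonzero with probability $O(\pi^2)$. By homogeneity,
$$w:=\mathbb E\,G(Z_r)=\pi\,(G(y)-y)+O(\pi^2),$$
which is nonzero for small $\pi>0$. If $E_r\to0$, then the Lipschitz property gives
$$\mathbb Ex^{(r+1)}-\mathbb Ex^{(r)}=\gamma_r\theta\,(w+o(1)).$$
Since $\sum_r\gamma_r=\infty$, we get $\langle\mathbb Ex^{(r)},w\rangle\to\infty$. This contradicts $E_r\to0$. ∎

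### B.5 Proof of Theorem 5

Since $d>2m$, some three keys $i,j,l$ can share a bucket. By Theorem 1, all four sign patterns of $(v_j,v_l)$ have positive probability under $\mu_i$. So the following event has some probability $\pi>0$: one row has pattern $(1,1)$, and $(t-1)/2$ rows have each of the patterns $(1,-1)$ and $(-1,1)$. On this event,
$$\mathcal C(e_j)_i=\mathcal C(e_l)_i=1,\qquad \mathcal C(e_j+e_l)_i=0 .$$

Take $a_1=e_j$, $a_2=e_l$ and $a_3=-e_j-e_l$. Let $\bar{\mathbf c}^{(r)}$ be the average correction. Device $n$ sends $\Delta_n^{(r)}=\theta(x^{(r)}-\zeta a_n-\mathbf c_n^{(r)})$, so $\bar\Delta^{(r)}=\theta(x^{(r)}-\bar{\mathbf c}^{(r)})$. After the first round,
$$x^{(1)}=0,\qquad \bar{\mathbf c}^{(1)}=-\frac{\theta\zeta}{3\tau}\sum_{n=1}^3\mathcal C_0(a_n),\qquad \mathbb E\|\bar{\mathbf c}^{(1)}\|^2\ge\pi\Big(\frac{2\theta\zeta}{3\tau}\Big)^2 .$$

By unbiasedness, $\bar{\mathbf c}^{(r)}$ is a martingale. Let $\mathbb E_1$ denote expectation given the first round. For $r\ge1$,
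$$\mathbb E_1x^{(r+1)}=(1-\gamma\theta)\,\mathbb E_1x^{(r)}+\gamma\theta\,\bar{\mathbf c}^{(1)},$$
and hence $\mathbb E_1x^{(R)}=\big(1-(1-\gamma\theta)^{R-1}\big)\bar{\mathbf c}^{(1)}$. Since $f(x)-f(0)=\frac12\|x\|^2$, Jensen's inequality gives the claim with $c_0=2\pi/9$. ∎
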